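# Joint Compression Limits for Collections of $k$-Minimum Value Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-Minimum Values (KMV) sketch keeps the $k$ smallest hash keys of a set. Dickens, Bax and Saydakov estimated the entropy of one such sketch. We give upper and lower bounds on the joint entropy of $m$ sketches that share a hash function, for sets of arbitrary sizes and overlaps. Both bounds are multiples of one explicit quantity, computed from the Venn diagram of the sets. They match asymptotically when $\ln m=o(k)$. This condition is necessary, and the excess in our upper bound is optimal, including its leading constant.

For one sketch of $n$ items with keys from a space of size $s$, we reduce the error of the entropy estimate from $O(\ln k+kn\ln n/s)$ to at most $k(k+1)/[2(n+1)(n-k)]$, without assuming $n\ll s$. We also give a code that needs no knowledge of the cardinalities and exceeds the joint entropy by an explicit amount per Venn region.

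## I. Introduction

Systems that count distinct items seldom keep just one sketch. They keep one for each time period or customer segment, and they combine these to answer later queries. KMV sketches [2] suit this use because they support intersections and differences as well as unions. Sketches can be combined only if they use the same hash function, so sketches of overlapping sets are dependent. The storage that an archive needs is therefore governed by its joint entropy, which can be far below the sum of the individual entropies.

We study this joint entropy. The difficulty is that each sketch is cut off at its own random threshold, and the thresholds depend on each other and on the keys being encoded.

**Related Work.** The closest work is by Dickens, Bax and Saydakov [1]. Their Theorems 3 and 4 state that, for $n\ll s$, the $k$ least elements of a random $n$-subset of an $s$-set have entropy
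$$k[\ln s-\ln(n+1)+1]+O(\ln k+kn\ln n/s). \tag{1}$$
They also give a fast encoder that comes within about five percent of (1) in experiments. Lang [3] and Pettie and Wang [4] study the entropy of other distinct counting sketches. These entropy results all concern a single sketch.

For collections, the literature on coordinated sampling counts distinct keys. Cohen [5] shows that the sketches of nested sets on $n$ items hold $O(k\ln n)$ distinct keys in expectation. She also gives an exponentially large family whose bottom-$k$ samples hold many more keys than the corresponding fixed-threshold samples. That example is a qualitative precursor of our Theorem 5. We know of no earlier formula for the joint entropy.

Ekroot and Cover [6] compute the entropy of an i.i.d. sequence with one stopping time. Stam [7] bounds the relative entropy between sampling with and without replacement for a fixed number of draws; see [8] for refinements. Diaconis and Freedman [9] compare the parts of a random composition with geometric variables in total variation. Our Theorem 2 is in the spirit of these results, and is a stopped analogue of Stam's bound.

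We borrow the leave-one-out thresholds used to analyze sampling estimators [5], [10], the Pólya urn [11] as a coding distribution in the manner of [12], and the moment generating function bound for expected maxima [13].

**Contributions.** Our main result, Theorem 4, extends the compression limit (1) to every finite family of sets, with explicit constants. Its lower bound loses nothing as $m$ grows. Table I summarizes the results.

*Table I: Summary of entropy bounds.*

| Setting | Reference [1] | This paper |
|---|---|---|
| One sketch, range | $n\ll s$ | all $k<n<s$ |
| One sketch, total error | $O(\ln k+kn\ln n/s)$ | $\min\{\frac{k(k+1)}{2(n+1)(n-k)},\,1+\ln k\}$ |
| $m$ sketches, lower bound | not treated | $(1-O(1/k+1/\ln s))\Lambda$, with $\Lambda$ in (2) |
| $m$ sketches, upper bound | sum of the individual entropies | $(1+\sqrt{2\ln m/k}+\ln m/k)\Lambda$ |

**Paper Outline.** **Section II** sets up the model. **Section III** gives the code and two numerical examples. **Section IV** sharpens (1) for one sketch. **Section V** shows that a version of (1) holds key by key in a collection. **Section VI** proves the main theorem and states its optimality. **Section VII** lists open questions, and **Appendix A** contains the remaining proofs.

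## II. Sketches, Assumptions, and Notation

Write $[a]=\{1,\dots,a\}$. Fix nonempty sets $A_1,\dots,A_m$ of sizes $n_1\le\dots\le n_m$. Their union has size $N\le s$, where $s\ge2$. As in Theorem 3 of [1], distinct items receive distinct, uniformly random keys in $[s]$.

Pad the union with dummy items to a set $\Omega$ of size $s$. The hash function is then a uniformly random ordering $x_1,\dots,x_s$ of $\Omega$, in which $x_j$ has key $j$. The sketch $K_i$ consists of the $\min(k,n_i)$ least keys of $A_i$.

Let $K=(K_1,\dots,K_m)$, let $P$ be its law, and let $H$ be its entropy in nats. Every prefix code for $K$ has expected length at least $H/\ln2$ bits [14], even if it is designed for these particular sets. As in [1], the decoder is not given the hash function.

**Scanning the keys.** Sketch $i$ is *open* at $j$ if fewer than $k$ of $x_1,\dots,x_{j-1}$ lie in $A_i$. Let $I_j$ be the set of open sketches, so that $I_1\supseteq I_2\supseteq\cdots$.

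For $I\subseteq[m]$, the *$I$-pattern* of an item $x$ is $\{i\in I:x\in A_i\}$. Let $Y_j$ be the $I_j$-pattern of $x_j$. Then $Y_j=\{i:j\in K_i\}$, so $K$ and $Y=(Y_1,\dots,Y_s)$ determine each other. Also, $I_j$ is a function of $Y_{<j}$.

**Venn diagrams.** An *$I$-cell* is a class of items of $\Omega$ with the same $I$-pattern. Let $C_I(x)$ be the $I$-cell containing $x$. With sums and products over the $[i]$-cells, put
$$\Phi_i=\sum_C|C|\ln\frac s{|C|},\qquad F_i=\ln\frac{s!}{\prod_C|C|!}.$$
Both are nondecreasing in $i$ and vanish at $i=0$. Let $p_i=\min(1,k/n_i)$ be the sampling rate of sketch $i$, and let $p_{m+1}=0$. Our estimate of $H$ is
$$\Lambda=\sum_{i=1}^mp_i(\Phi_i-\Phi_{i-1})=\sum_{i=1}^m(p_i-p_{i+1})\Phi_i. \tag{2}$$
This is the Lovász extension [15] of the set function $I\mapsto\sum_x\ln(s/|C_I(x)|)$, evaluated at the sampling rates.

**Three functions.** Let $h$ be the binary entropy function.

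Let $\sigma(a)=\ln(a!\,e^a/a^a)$ for positive integers $a$. It is increasing, and Stirling's bound gives $\sigma(a)\le1+\frac12\ln a\le\sqrt a$.

Let $\rho$ be the inverse of $J(v)=v-1-\ln v$ on $[1,\infty)$. It is increasing and concave, with $\rho(0)=1$. Since $J(1+a)\le a^2/2\le J(1+a+a^2/2)$ for $a\ge0$,
$$1+\sqrt{2y}\le\rho(y)\le1+\sqrt{2y}+y. \tag{3}$$

## III. Encoding and Performance

To evaluate the code, we use the main result ahead of its proof in Section VI:
$$\Big(1-\frac{p_1}k-\frac{4p_1}{\ln s}\Big)\Lambda\ \le\ H\ \le\ \rho\Big(\frac{\ln m}k\Big)\Lambda. \tag{$\dagger$}$$

### A. Compression Algorithm

Fix a probability distribution $\beta$ on the subsets of $[m]$. Encode $Y$ by arithmetic coding, giving each value $T\subseteq I_j$ of $Y_j$ the conditional probability
$$\frac{\#\{l<j:Y_l\cap I_j=T\}+\beta\{T':T'\cap I_j=T\}}{j}. \tag{4}$$
The code depends only on $s,k,m$ and $\beta$. It does not need the sketches to be sorted by cardinality.

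**Theorem 1.** *Suppose that $\beta$ is positive on the pattern $T_C$ of each $[m]$-cell $C$. Then every outcome $K$ is encoded in at most*
$$-\log_2P(K)+\sum_C\log_2\frac{|C|}{\beta(T_C)}+2\quad\text{bits.}$$

The proof is in Appendix A. For uniform $\beta$, each cell costs at most $m+\log_2s$ extra bits, whatever the value of $k$.

### B. Comparison to Entropy

The figures here and below are evaluations of our bounds, not measurements. Take $s=2^{63}$ and $k=4096$. One sketch of $n=2^{23}$ items has about 21,219 bytes of entropy, and Theorem 1 adds at most 90 bits. The fast encoder of [1] is reported to use 22,418 bytes at this cardinality.

### C. Space Reduction

Now keep a cumulative sketch every hour for 90 days, with $w=2^{20}$ new items per hour. Then $m=2160$, the sets are nested, $n_i=iw$, and
$$\Lambda\approx k\,[\ln(s/w)+1]\sum_{i=1}^m\frac1i.$$
By $(\dagger)$, the joint entropy lies between 187 and 200 kB. With $\beta$ uniform on the $m+1$ patterns that nested sets allow, our code uses less than 209 kB in expectation. The individual entropies sum to about 38,500 kB.

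The key count in [5] already predicts a large saving for nested sets. The lower bound shows that little further saving is possible.

## IV. One Sketch – Entropy Estimate

As a warm-up, suppose that each positive integer is a key independently with probability $q$. The gaps between keys are then independent geometric variables, and the first $k$ keys have entropy $kh(q)/q$. For the right $q$, this is very close to the entropy of a true sketch.

**Theorem 2.** *Let $m=1$, $n=n_1$, $1\le k<n<s$ and $q=(n+1)/(s+1)$. Then $H=kh(q)/q-D$, where*
$$0\le D\le\sum_{i=1}^k\frac{i}{(n+1)(n-i)}\le\min\Big\{\frac{k(k+1)}{2(n+1)(n-k)},\ 1+\ln k\Big\}.$$
*If $s=n+1$, then $D\ge\frac{k(k+1)}{2(n+1)(n+2)}$.*

The proof is in Appendix A. The last claim shows that, among bounds valid for all $s$, ours is asymptotically optimal when $k=o(n)$. In the omitted cases, $n\le k$ and $n=s$, we have $H=\ln\binom sn$ exactly.

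Since $h(q)/q-\ln(1/q)\in[1-q,1]$, our main term differs from that of (1) by at most $kq$. So Theorem 2 implies (1), with the factor $\ln n$ removed from its error. For the example in Section III-B, it determines the entropy of the entire sketch to within $1.2\times10^{-7}$ nats.

## V. The Cost of Each Stored Key

Let $Q$ be the law of $Y$ when $x_1,\dots,x_s$ are drawn from $\Omega$ *with* replacement, with repeated draws counted separately. Then $Q(Y)=\prod_j|C_{I_j}(x_j)|/s$. Relative entropy is nonnegative, so
$$H\le L:=\mathbb E[-\ln Q(Y)]=\mathbb E\sum_{j=1}^s\ln\frac s{|C_{I_j}(x_j)|}, \tag{5}$$
where the expectations are under the true model. This bound is nearly exact, and it can be put in the form of (1).

Let $S=\bigcup_iK_i$ be the set of stored keys, and let $d=|S|$. For $j\in S$, let $\nu_j=|C_{I_j}(x_j)|$. This counts the items that the open sketches cannot distinguish from $x_j$. Let $\tau$ be the last $j\in[s]$ with $I_j\ne\emptyset$. If $n_1\ge k$, then $\tau$ is the largest stored key.

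**Theorem 3.** *If $N\le s/2$, then for all $m$ and $k$,*
$$\Big|H-\mathbb E\sum_{j\in S}[\ln s-\ln\nu_j+1]\Big|\le2\,\mathbb E\Big[d\,\frac{\tau+N}s\Big].$$

The proof is in Appendix A. Thus each distinct key is paid for once, at the rate in (1), with the size of its cell in place of the size of the set.

## VI. Entropy for Collections of Sketches

The expression in Theorem 3 still involves the random thresholds. We now replace it with the deterministic quantity $\Lambda$. Put $\bar p_i=\min(1,k/(n_i+1))$.

**Theorem 4.** *For all $s\ge2$, all $k,m\ge1$ and all nonempty sets $A_1,\dots,A_m\subseteq\Omega$, listed in order of increasing size,*
$$\Big(1-\frac{p_1}k-\frac{4p_1}{\ln s}\Big)\Lambda\ \le\ H\ \le\ \rho\Big(\frac{\ln m}k\Big)\Lambda.$$
*In addition, with no error term,*
$$H\ge\sum_{i=1}^m\bar p_i(F_i-F_{i-1}). \tag{6}$$

In particular, if $k,s\to\infty$ and $\ln m=o(k)$, then $H=(1+o(1))\Lambda$ uniformly over all families.

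*Proof.* **Upper bound.** Generate the ordering by sorting independent uniform variables $U_x\in[0,1]$, one for each $x\in\Omega$. Fix $x$, and put $\psi_x(I)=\ln(s/|C_I(x)|)$. This function is nondecreasing in $I$, and $\psi_x(\emptyset)=0$.

Let $\theta_i$ be the $k$th least $U_y$ over $y\in A_i\setminus\{x\}$, or $1$ if there are fewer than $k$ such items. Almost surely, sketch $i$ is open at the key of $x$ exactly when $U_x<\theta_i$.

The variable $M=\max_i\theta_i/p_i$ is independent of $U_x$, and every open sketch has $p_i>U_x/M$. So the contribution of $x$ to $L$ is at most
$$\mathbb E\int_0^\infty\psi_x(\{i:p_i>u/M\})\,du=\mathbb E[M]\sum_i(p_i-p_{i+1})\psi_x([i]).$$
Write $\rho=\rho(\ln m/k)$. Since $\sum_x\psi_x([i])=\Phi_i$, by (2) and (5) it suffices to show that $\mathbb EM\le\rho$.

We claim that for $0<t<k$,
$$\mathbb Ee^{t\theta_i/p_i}\le(1-t/k)^{-k}.$$
If $n_i\le k$, the left side is at most $e^t$, and the claim follows. Otherwise $\theta_i\sim\mathrm{Beta}(k,a-k)$, where $a=|A_i\setminus\{x\}|+1\ge n_i$. Let $\Gamma$ be an independent gamma variable with shape $a$ and scale $1$. Then $\theta_i\Gamma$ is gamma with shape $k$, and $\mathbb E[\theta_i\Gamma/k\mid\theta_i]\ge\theta_i/p_i$. Jensen's inequality gives the claim.

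It follows that
$$t\,\mathbb EM\le\ln\sum_i\mathbb Ee^{t\theta_i/p_i}\le\ln m-k\ln(1-t/k).$$
For $m=1$, let $t\to0$. For $m\ge2$, take $t=k(1-1/\rho)$, which makes the right side $k(\rho-1)$. In both cases $\mathbb EM\le\rho$.

**Lower bound: separating the sketches.** For $R\subseteq\Omega$, let $\Phi_R(I)$ be $|R|$ times the entropy of the $I$-pattern of a uniform element of $R$, with $\Phi_\emptyset(I)=0$. Put
$$W_i(R)=\Phi_R([i])-\Phi_R([i-1])=\sum_C\eta\big(|C\cap R\cap A_i|,\ |(C\cap R)\setminus A_i|\big).$$
Here $C$ runs over the $[i-1]$-cells, and
$$\eta(a,b)=a\ln\frac{a+b}a+b\ln\frac{a+b}b.$$
The function $\eta$ is nondecreasing in each argument, concave, and homogeneous of degree one.

By the chain rule, and because conditioning reduces entropy, $\Phi_R(I)\ge\sum_{i\in I}W_i(R)$.

Let $R_j=\{x_j,\dots,x_s\}$. Given $x_{<j}$, the item $x_j$ is uniform on $R_j$. Moreover, $i\in I_j$ exactly when $|A_i\setminus R_j|<k$. Hence
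$$H\ge\sum_jH(Y_j\mid x_{<j})=\sum_j\mathbb E\frac{\Phi_{R_j}(I_j)}{|R_j|}\ge\sum_i\sum_j\mathbb E\frac{\mathbf 1\{|A_i\setminus R_j|<k\}\,W_i(R_j)}{|R_j|}. \tag{7}$$

**Decoupling the thresholds.** Let $R(u)$ contain each item independently with probability $1-u$. Every set function $G$ with $G(\emptyset)=0$ satisfies
$$\sum_{j=1}^s\mathbb E\frac{G(R_j)}{|R_j|}=\int_0^1\frac{\mathbb E\,G(R(u))}{1-u}\,du. \tag{8}$$
Indeed, both kinds of random set are uniform given their size, and $\int_0^1\binom sr(1-u)^{r-1}u^{s-r}du=1/r$ for $1\le r\le s$.

Harris's inequality [16] states that two functions of $R(u)$ that are nondecreasing under inclusion have nonnegative covariance. Both factors in the last numerator of (7) are such functions. Define
$$P_i(u)=\Pr[\mathrm{Bin}(n_i,u)<k],\qquad g_i(u)=\frac{\mathbb E\,W_i(R(u))}{1-u}.$$
Then (7), (8) and Harris's inequality give
$$H\ge\sum_i\int_0^1P_i(u)g_i(u)\,du. \tag{9}$$

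**Proof of (6).** The function $P_i$ is nonincreasing. Its integral is $\bar p_i$, because each binomial point probability integrates to $1/(n_i+1)$.

The function $g_i$ is also nonincreasing. For $u<u'<1$, obtain $R(u')$ from $R(u)$ by keeping each item with probability $\lambda=(1-u')/(1-u)$. Concavity and homogeneity of $\eta$ give $\mathbb E[W_i(R(u'))\mid R(u)]\le\lambda W_i(R(u))$, so $g_i(u')\le g_i(u)$.

To integrate $g_i$, consider the sequence of $[i]$-patterns of $x_1,\dots,x_s$. It is uniform on $e^{F_i}$ possibilities, and its first $j-1$ terms determine the cell counts in $R_j$. The chain rule therefore gives
$$F_i=\sum_j\mathbb E\frac{\Phi_{R_j}([i])}{|R_j|}.$$
By (8), $\int_0^1g_i=F_i-F_{i-1}$. Chebyshev's integral inequality for two nonincreasing functions gives $\int_0^1P_ig_i\ge\int_0^1P_i\int_0^1g_i$. So (9) implies (6).

**Comparison with $\Lambda$.** Let $\bar\Lambda=\sum_i\bar p_i(\Phi_i-\Phi_{i-1})$. Since $(1-p_1/k)p_i\le\bar p_i\le p_i$, it remains to prove
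$$H\ge(1-4p_1/\ln s)\,\bar\Lambda. \tag{10}$$

For each $i$, set aside one largest $[i]$-cell, and call the other cells *small*. A small cell has size $a\le s/2$, so
$$\ln s\le(1+\log_2a)\ln(s/a)\le\min(a,2\sqrt a)\ln(s/a). \tag{11}$$

*Case $p_1>1/2$.* By the properties of $\sigma$ and (11),
$$\Phi_i-F_i=\sum_C\sigma(|C|)-\sigma(s)\le\sum_{C\text{ small}}\sqrt{|C|}\le\frac{2\Phi_i}{\ln s}.$$
The $\bar p_i$ are nonincreasing in $i$, so summation by parts in (6) gives $H\ge(1-2/\ln s)\bar\Lambda$. This implies (10).

*Case $p_1\le1/2$.* Let $B$ be binomial with success probability $1-u$ and mean $\mu>0$. Jensen's inequality and $\ln y\le y-1$ give
$$\mu\ln\mu\le\mathbb E[B\ln B]\le\mu\ln\mu+\mathrm{Var}(B)/\mu=\mu\ln\mu+u.$$
Apply these bounds to the terms of $\Phi_R([i])=|R|\ln|R|-\sum_C|C\cap R|\ln|C\cap R|$. If there are $c$ cells, we get
$$\mathbb E\,\Phi_{R(u)}([i])\ge(1-u)\Phi_i-cu.$$
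If $c\ge2$, then (11) gives $c\le2(c-1)\le2\Phi_i/\ln s$. Therefore
$$g_1(u)+\dots+g_i(u)\ge\Big(1-\frac{2u}{(1-u)\ln s}\Big)\Phi_i.$$
This also holds for $c=1$, when both sides vanish. Since $P_1(u)\ge\dots\ge P_m(u)\ge0$, summation by parts in (9) yields
$$H\ge\sum_i(\Phi_i-\Phi_{i-1})\Big(\bar p_i-\frac2{\ln s}\int_0^1\frac{uP_i(u)}{1-u}\,du\Big).$$
Finally, $n_i\ge2k$ in this case, so the beta integral gives
$$\int_0^1\frac{uP_i(u)}{1-u}\,du=\sum_{l=0}^{k-1}\frac{l+1}{(n_i+1)(n_i-l)}\le2p_1\bar p_i.$$
This proves (10). ∎

The factor $\rho$ in the upper bound cannot be avoided.

**Theorem 5.** *Let $\gamma(m,k)$ be the supremum of $H/\Lambda$ over all $s$ and all families of $m$ sets with $\Lambda>0$. As $m\to\infty$, uniformly in $k\ge1$,*
$$\gamma(m,k)-1=(1-o(1))\Big[\rho\Big(\frac{\ln m}k\Big)-1\Big].$$

The proof is in Appendix A. When $m\to\infty$ with $\ln m=o(k)$, the worst-case relative excess is therefore $(1+o(1))\sqrt{2\ln m/k}$. When $\ln m/k$ stays bounded away from zero, $H=(1+o(1))\Lambda$ fails for some families.

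## VII. Discussion

For subexponentially many sketches, the compression limit is $\Lambda$. Formula (2) has a simple reading. List the sets from smallest to largest, and charge each set for the information it adds to the Venn diagram, scaled by its sampling rate. For larger collections the lower bound still holds, and Theorem 3 continues to describe the cost of each key.

Three questions remain. First, we kept the collision-free model of [1]; collisions would change the formulas when $N$ is comparable to $s$. Second, the overhead in Theorem 1 can dominate when there are as many cells as stored keys, and we have not determined the least possible overhead. Third, we have not implemented the code and make no claim about its speed. It would be useful to approach the joint limit while keeping fast access to individual sketches.

## Appendix A. Deferred Proofs

### Proof of Theorem 1

Let $X_j$ be the $[m]$-pattern of $x_j$. Then $Y$ is a function of $X=(X_1,\dots,X_s)$, and this function depends only on $k$. Let $\widetilde P$ be the urn law on pattern sequences, defined by
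$$\widetilde P(X_j=T\mid X_{<j})=\frac{\#\{l<j:X_l=T\}+\beta(T)}j.$$
For $l<j$ we have $I_j\subseteq I_l$, so $X_l\cap I_j=Y_l\cap I_j$. Summing the urn rule over patterns with a given intersection with $I_j$ therefore gives (4), which depends only on $Y_{<j}$. So (4) describes the law of $Y$ under $\widetilde P$.

Every sequence $X$ that can occur in the true model has $P(X)=\prod_C|C|!/s!$, while
$$\widetilde P(X)=\frac1{s!}\prod_C\prod_{a=0}^{|C|-1}(\beta(T_C)+a)\ge P(X)\prod_C\frac{\beta(T_C)}{|C|}.$$
Summing over the sequences that produce $K$ gives the same inequality for $K$. Arithmetic coding uses at most $-\log_2\widetilde P(K)+2$ bits [14]. ∎

### Proof of Theorem 2

Let
$$\pi(v,\ell)=\binom v\ell\binom{s-v}{n-\ell}\Big/\binom sn$$
be the probability that the last $v$ positions hold exactly $\ell$ keys of $A_1$. On that event, the sketch is open at $s-v+1$ exactly when $\ell\ge n-k+1$, and that position is a key with conditional probability $\ell/v$.

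Fix $\ell\in[n-k+1,n]$, so that $\ell\ge2$, and put $z=n/s$. The identity $\sum_{v=\ell}^s\binom{v-t}{\ell-t}\binom{s-v}{n-\ell}=\binom{s-t+1}{n-t+1}$, for $t=0,1,2$, gives
$$\sum_v\pi(v,\ell)=\frac1q,\qquad\sum_v\pi(v,\ell)\frac\ell v=1,\qquad\sum_v\pi(v,\ell)\frac{\ell(\ell-1)}{v(v-1)}=z. \tag{12}$$
Summing the first equation over $\ell$ shows that $\mathbb E\tau=k/q$.

The geometric model of Section IV gives the sketch probability $q^k(1-q)^{\tau-k}$. The expected negative logarithm of this is $kh(q)/q$. Thus $D$ is a relative entropy, and $D\ge0$. Apply the chain rule, and bound each Bernoulli relative entropy by the corresponding $\chi^2$ divergence. With (12), this gives
$$D\le\sum_{\ell=n-k+1}^n\sum_v\pi(v,\ell)\frac{(\ell/v-q)^2}{q(1-q)}=\sum_{\ell=n-k+1}^n\frac{\sum_v\pi(v,\ell)(\ell/v)^2-q}{q(1-q)}.$$

By (12), the weights $\pi(v,\ell)\ell/v$ form a distribution on $v$ under which $Z=(\ell-1)/(v-1)$ has mean $z$. Also, $\ell/v=\ell Z/(\ell-1+Z)$ is concave in $Z$. Hence
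$$\sum_v\pi(v,\ell)(\ell/v)^2\le\frac{\ell z}{\ell-1+z}.$$
Substitute $q=(n+1)z/(n+z)$ and $i=n+1-\ell$. The term for $\ell$ is then at most
$$\frac{i(n+z)}{n(n+1)(n-i+z)}\le\frac i{(n+1)(n-i)}.$$
This proves the first upper bound. The other two follow from $n-i\ge n-k$ and from $\sum_{i\le k}1/(n-i)\le1+\ln k$.

Now let $s=n+1$ and $y=k/s$. One position is not a key. The sketch reveals this position if it is at most $k$, and equals $[k]$ otherwise. So $H=y\ln s-(1-y)\ln(1-y)$, and
$$D=y(s+1)\ln(1+1/s)+(1-y)\ln(1-y).$$
The power series of the logarithm gives $(s+1)\ln(1+1/s)\ge1+\frac1{2(s+1)}$ and $(1-y)\ln(1-y)\ge-y+y^2/2$. Hence $D\ge k(k+1)/[2s(s+1)]$. ∎

### Proof of Theorem 3

Put $\varepsilon=\mathbb E[d\tau/s]$. Let $B_j=\Omega\setminus\bigcup_{i\in I_j}A_i$ and $b_j=|B_j|$. The sets $B_j$ increase with $j$.

**The gap in (5).** Let $Y^*_j=x_j$ for $j\in S$, and let $Y_j^*$ be blank otherwise. Write $P^*$ and $Q^*$ for the laws of this record without and with replacement. Since $Y$ is a function of $Y^*$, data processing gives
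$$L-H=D(P\|Q)\le D(P^*\|Q^*).$$

Fix a record that is possible under $P^*$. It determines $S$, $\tau$ and all the $B_j$. With $E=[\tau]\setminus S$, its probability under $Q^*$ is $s^{-d}\prod_{j\in E}(b_j/s)$.

Under $P^*$, the $d$ named items take their recorded positions with probability $(s-d)!/s!$. Given this, fill the positions of $E$ in increasing order. Position $j$ must receive one of the $b_j'\le\min(b_j,s-d)$ unnamed items of $B_j$. If $l$ earlier positions of $E$ were filled as required, their items all lie in $B_j$. So position $j$ succeeds with probability
$$\frac{b_j'-l}{s-d-l}\le\frac{b_j'}{s-d}\le\frac{b_j}{s-d}.$$
Consequently
$$\ln\frac{P^*}{Q^*}\le\sum_{j=0}^{\tau-1}\ln\frac s{s-\min(j,d)}.$$
These summands are nondecreasing in $j$, and their sum over all $0\le j<s$ is $d+\sigma(s-d)-\sigma(s)\le d$. The first $\tau$ of them therefore sum to at most $d\tau/s$. Hence
$$L-\varepsilon\le H\le L. \tag{13}$$

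**Positions that are not stored.** Let $a_j=s-b_j\le N$. By (5),
$$L=\mathbb E\sum_{j\in S}\ln\frac s{\nu_j}+L_0,\qquad L_0=\mathbb E\sum_{j\notin S}\ln\frac s{s-a_j}.$$
Let $c_j$ count the items among $x_1,\dots,x_{j-1}$ that lie outside $B_j$. All of their keys are stored, so $c_j\le d$. Also $c_j=0$ for $j>\tau$. Since $\Pr[j\in S\mid x_{<j}]=(a_j-c_j)/(s-j+1)$,
$$\mathbb E\sum_j\frac{a_j}s=\mathbb E\sum_{j\in S}\Big(1-\frac{j-1}s\Big)+\mathbb E\sum_j\frac{c_j}s\ \in\ [\mathbb Ed-\varepsilon,\ \mathbb Ed+\varepsilon].$$
For $N\le s/2$ we have $a_j/s\le\ln\frac s{s-a_j}\le(1+2N/s)\,a_j/s$. The positions $j\in S$ contribute at most $dN/s$ to $\sum_ja_j/s$. Thus
$$-\varepsilon-\frac Ns\mathbb Ed\ \le\ L_0-\mathbb Ed\ \le\ 2\varepsilon+\frac{2N}s\mathbb Ed.$$
Combining this with (13) proves the theorem. ∎

### Proof of Theorem 5

Theorem 4 gives the upper bound. For the lower bound, let $m$ be large, and put $r=\lceil\ln m\rceil$, $t=\lfloor m/r\rfloor$ and $\delta=\rho(\ln m/k)-1$.

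**The family.** Take $c\ge k$ copies of each vector in $[r]^t$ as the items. For each coordinate $a\in[t]$ and each value in $[r]$, form the set of items having that value in coordinate $a$. Repeat sets as needed to obtain exactly $m$ of them.

Every set has size $N/r$, and $\Phi_m\le N(\ln s+1)$. Hence $\Lambda\le kr(\ln s+1)$. For $s\ge2N$, Theorem 3 gives $H\ge(\ln s-\ln N-2)\,\mathbb Ed$. The law of $d$ does not depend on $s$, so letting $s\to\infty$ shows that $\gamma\ge\mathbb Ed/(kr)$.

Among the $N$ items in hash order, the $(l+1)$th is stored exactly when, in some coordinate, fewer than $k$ of its predecessors agree with it. For fixed $l$ and $c\to\infty$, these $t$ agreement counts converge in law to independent $\mathrm{Bin}(l,1/r)$ variables.

Let $T_1,\dots,T_t$ be independent waiting times for $k$ successes in trials with success probability $1/r$. The probability that the $(l+1)$th item is stored tends to $\Pr[\max_aT_a>l]$. Summing over $l\ge0$ and applying Fatou's lemma,
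$$\gamma\ge\frac{\mathbb E\max_aT_a}{kr}.$$

**Passing to gamma variables.** Let $\lambda=-\ln(1-1/r)\le1/(r-1)$. For independent unit exponentials $\xi_{a,l}$, we may write
$$T_a=\sum_{l=1}^k\lceil\xi_{a,l}/\lambda\rceil=kG_a/\lambda+V_a.$$
Here $G_a$ is the average of $\xi_{a,1},\dots,\xi_{a,k}$, and $V_a$ is a sum of $k$ independent variables in $[0,1]$. Subtracting means,
$$T_a-kr=k(G_a-1)/\lambda+(V_a-\mathbb EV_a).$$
Hoeffding's lemma [13] gives $\mathbb Ee^{y(\mathbb EV_a-V_a)}\le e^{ky^2/8}$ for all real $y$. Hence $\mathbb E\max_a(\mathbb EV_a-V_a)\le\sqrt{(k\ln t)/2}$, which is at most $k\delta/2$ by (3). Since $\mathbb E\max_a(G_a-1)\ge0$, we obtain
$$\gamma-1\ge\Big(1-\frac1r\Big)\mathbb E\max_a(G_a-1)-\frac\delta{2r}. \tag{14}$$

**The expected maximum.** By $k!\le e\,k^{k+1/2}e^{-k}$, the density of $G_a$ at $v$ is at least $\frac{\sqrt k}{ev}e^{-kJ(v)}$. For $v>1$, substitute $w=kJ(v)$, so that $dv/v=dw/(k(v-1))$. By (3), $\sqrt k\,(v-1)\le3w$ when $w\ge1$. Hence, for $z\ge1$,
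$$\Pr[G_a\ge\rho(z/k)]\ge\int_z^{z+1}\frac{e^{-w}}{3ew}\,dw\ge\frac{e^{-z}}{3e^2(z+1)}.$$

Take $z=\ln t-2\ln\ln t$, so that this probability is $\Omega((\ln t)/t)$. Let $\mathcal E$ be the event that $G_a\ge\rho(z/k)$ for some $a\ge2$. Then $\Pr[\mathcal E]\to1$ as $m\to\infty$, uniformly in $k$. Moreover,
$$\max_a(G_a-1)\ge(\rho(z/k)-1)\mathbf 1_{\mathcal E}+(G_1-1)\mathbf 1_{\mathcal E^c}.$$
The last term has mean zero, because $G_1$ is independent of $\mathcal E$. Concavity of $\rho$ gives $\rho(z/k)-1\ge(z/\ln m)\,\delta$, and $z/\ln m\to1$. So $\mathbb E\max_a(G_a-1)\ge(1-o(1))\delta$, uniformly in $k$. Substituting this into (14) completes the proof. ∎
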